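# Matching the Optimal Discretization of a Nonconvex Semi-Infinite Program with Single-Level Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$ discretization points that give the best lower bound for a nonconvex semi-infinite program (SIP) solve a max-min problem, which Turan, Jäschke, and Kannan introduced and solved heuristically. We show that this bound can be matched on every instance, up to a constraint tolerance $\eta$, using only single-level problems. Our first method solves two randomly perturbed problems and adds one point per iteration. With high probability, it needs $O(kd\log(dL/\eta))$ iterations to pass any target that $k$ points can pass, where $L$ is a Lipschitz constant and $d=d_x+d_y$ counts the decision and index variables. This is optimal up to a constant factor when $d_x=d_y$, whereas deterministic methods need exponentially many iterations. We then determine the cost of keeping the discretization small. Matching the best $k$ points with $ck$ points takes $(L/\eta)^{\min\{d_x/c,\,kd_y\}}$ iterations for randomized methods, up to a logarithmic factor, and $(L/\eta)^{\min\{d_x,\,kd_y\}}$ for deterministic methods. The algorithms extend to generalized discretizations.

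## 1 Introduction

Semi-infinite programs impose infinitely many constraints on finitely many variables. They arise whenever a design must work for every value of an uncertain parameter [11]. We study the *global* solution of

$$
v^*:=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le 0,\quad\forall y\in Y. \tag{SIP}
$$

Here $X\subset[0,1]^{d_x}$ and $Y\subset[0,1]^{d_y}$ are nonempty and compact, $f$ is continuous, and

$$
|g(x,y)-g(x',y')|\le L\big(\|x-x'\|_\infty+\|y-y'\|_\infty\big). \tag{1}
$$

Any problem with compact sets and a Lipschitz constraint can be rescaled to this form. We assume feasibility but no convexity.

The worst violation at a point $x$ is the value of the lower-level problem $G(x):=\max_{y\in Y}g(x,y)$. A finite discretization $Y_d\subset Y$ gives the lower bounding problem

$$
LB_\eta(Y_d):=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le\eta,\quad\forall y\in Y_d, \tag{LBP}
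$$

where $\eta\ge0$ is a constraint tolerance. Unless we say otherwise, (LBP) is solved with $\eta=0$. The algorithm of Blankenship and Falk (BF) [3] alternates between these two problems, each time adding to $Y_d$ a point that is most violated by the solution of (LBP).

Turan, Jäschke, and Kannan [20] proposed to choose the points for the bound they produce. The best bound available from $k$ points is

$$
v_k(\eta):=\sup_{|Y_d|\le k}LB_\eta(Y_d). \tag{2}
$$

Their algorithm `OPT` targets this max-min problem with $\eta=0$. Their algorithm `GREEDY` optimizes one new point at a time and falls back on the BF point if the bound does not improve.

These methods often save iterations in practice, but the known guarantees do not reflect this. The worst-case estimate for `OPT` in [20, Theorem 4] is the same as that for BF, and is exponential in $\min\{d_x,d_y\}$. It also presumes a global solution of (2), which those authors regard as impractical. The next example shows how much BF and `GREEDY` can lose.

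**Example 1** (a modification of [20, Example 2] and [15]). Before rescaling, let $d\ge2$, $X=[-1,1]^d$, $f(x)=-\|x\|^2$, $g(x,y)=(x-y)^Ty$, and
$$Y=\{y:\|y\|^2=d-1\}\cup\{\pm e_1/2\}.$$
The constraints amount to $\|x\|^2\le d-1$ and $|x_1|\le1/2$, so $v^*=1-d$. The two points $\pm e_1/2$ show that $v_2(1/16)\ge v^*-25/64$.

At a vertex of $X$, the largest violation on the sphere is $\sqrt{d(d-1)}-(d-1)>1/4$, while the two extra points are violated by at most $1/4$. A point of the sphere cuts off at most one vertex, since the midpoint of two vertices has squared norm at most $d-1$. Hence the BF bound stays at $v^*-1$ for $2^d$ iterations.

No single point improves the bound while both facets $x_1=\pm1$ retain a vertex. So `GREEDY`, with a positive improvement threshold, stays at $v^*-1$ for $2^{d-1}$ iterations, even if its max-min problems are solved exactly. Algorithm 1 below exceeds $v^*-1/2$ in $O(d\log d)$ iterations.

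We ask whether a method that solves only single-level problems can do nearly as well as the best discretization *on every instance*. The answer is yes, provided that the method is randomized. The table gives the number of iterations that is necessary and sufficient to pass a target $t<v_k(\eta)$. Corollary 9 states the parameter ranges.

| Points used | Method | Iterations |
|---|---|---|
| one per iteration, $d_x=d_y=d$ | randomized | $\Theta\big(kd\log(L/\eta)\big)$ |
| at most $ck$ | randomized | $\tilde\Theta\big((L/\eta)^{\min\{d_x/c,\ kd_y\}}\big)$ |
| at most $ck$ | deterministic | $\Theta\big((L/\eta)^{\min\{d_x,\ kd_y\}}\big)$ |

We compare against $v_k(\eta)$ with $\eta>0$, whereas the bounds that we produce use no tolerance. By compactness, $v_k(\eta)\uparrow v_k(0)$ as $\eta\downarrow0$. For min-max problems in epigraph form, $v_k(\eta)\ge v_k(0)-\eta$. As in [20], subproblems are assumed to be solved exactly. Our results count global solves and do not bound the time taken by each solve.

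Section 2 presents two randomized methods and their guarantees. Section 3 gives the matching complexity lower bounds. Section 4 treats extensions, and Section 5 lists open questions. Proofs not given in the text are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_i$ for the unit vectors, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{mid}$ for the median of three numbers. Distances between sets are taken in $\|\cdot\|_\infty$, and $C^r:=\{u:\operatorname{dist}(u,C)<r\}$. The symbol $\tilde\Theta$ hides a factor $\log(L/\eta)$. From now on,
$$0<\eta\le L,\qquad r:=\frac{\eta}{3L},\qquad M:=\lceil 1/r\rceil .$$

## 2 Randomized bounding-focused discretization methods

Say that $y$ *excludes* $x$ if $g(x,y)\ge\eta$. If $t<v_k(\eta)$, then some $k$ points together exclude every $x\in X$ with $f(x)\le t$. One of them must exclude a $1/k$ fraction of any collection of such $x$. This suggests choosing points that exclude many past iterates. To make the choice unpredictable, we add a random term to the objective.

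**Definition 1.** Let $\rho>0$, and let $\Phi$ be a continuous injective map from $[0,1]^d$ to the unit sphere of $\mathbb R^N$ such that
$$\Phi(u)^T\Phi(u')\le1-\rho\quad\text{whenever}\quad\|u-u'\|_\infty\ge r .$$
Let $\xi\in\mathbb R^N$ have density proportional to $e^{-\|\xi\|}$. The random function $p_\xi(u):=(2/\rho)\,\xi^T\Phi(u)$ is a *perturbation of size* $R:=2N/\rho$.

Section 2.3 constructs smooth perturbations of size $O(d\log(dL/\eta))$.

Selecting constraints by their effect on the bound has also been proposed for integer programs [8], convex SIPs [9], and scenario reduction [16]. Our methods descend instead from algorithms for finite covering problems. Algorithm 1 follows the learn-or-cover scheme of Gupta, Kehne, and Levin [14], which receives uniformly random elements and stores a weight for every set. Algorithm 2 follows the randomized halving scheme of Bshouty et al. [6].

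For Boolean problems, schemes of this kind can be run with an NP oracle by means of hashing [6, 7, 12], and succinctly described set cover is hard to approximate [21]. Hashing could also be applied to a grid in $X\times Y$, at the price of integer variables. Our perturbations introduce no variables. A trade-off involving a $c$-th root is known for the memory of streaming set cover algorithms [2], which is a different model from that of Section 3.

Perturbed global solves were used by Agarwal et al. [1] and by Suggala and Netrapalli [19] for nonconvex online learning and games. Their bounds depend polynomially on the ratio of Lipschitz constant to accuracy, and ours logarithmically. The noise-shifting argument behind Lemma 1 is due to Neel et al. [17] for finite domains. Block and Shetty [4] prove related bounds for separated function classes. We handle continuous domains by a volume argument.

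### 2.1 Outline of the algorithms

Algorithm `R-ADD` tries to prove that $v^*>t$ for a given target $t$. It does not need to know $k$. Let $\phi(s):=\operatorname{mid}(0,\,3s/\eta-2,\,1)$, which equals $0$ for $s\le2\eta/3$ and $1$ for $s\ge\eta$.

> **Algorithm 1** (`R-ADD`)
>
> **Input:** target $t$ and tolerance $\eta$. Set $Y_d=\emptyset$. For $i=1,2,\dots$:
>
> 1. Draw fresh independent perturbations $p$ on $[0,1]^{d_x}$ and $p'$ on $[0,1]^{d_y}$.
> 2. Maximize $p$ over $S_i:=\{x\in X: f(x)\le t,\ g(x,y)\le0\ \forall y\in Y_d\}$ to get $x^i$. If $S_i=\emptyset$, **terminate** and return $Y_d$.
> 3. Maximize $\sum_{j<i}\phi(g(x^j,y))+p'(y)$ over $Y$ to get $y^i$.
> 4. Add $y^i$ to $Y_d$.

As in BF, each iteration solves one problem in $d_x$ variables and one in $d_y$ variables. Termination certifies that $LB_0(Y_d)>t$.

Algorithm `R-OPT` leaves (LBP) unchanged and needs no target. Like `OPT`, it builds a new discretization in each iteration. For $\mathbf y=(y_1,\dots,y_k)\in Y^k$, put $\bar g(x,\mathbf y):=\max_jg(x,y_j)$. This function also satisfies (1).

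> **Algorithm 2** (`R-OPT`)
>
> **Input:** integers $k,c\ge1$ and tolerance $\eta$. Set $V_1=Y^k$. For $i=1,2,\dots$, while $V_i\ne\emptyset$:
>
> 1. Maximize each of $c$ fresh independent perturbations over $V_i$. Let $Y_d^i$ consist of the points in the $c$ resulting tuples.
> 2. Solve (LBP) with $Y_d^i$ to get a solution $x^i$ and a bound $LBD^i=f(x^i)$.
> 3. Set $V_{i+1}:=\{\mathbf y\in V_i:\bar g(x^i,\mathbf y)\ge\eta\}$.
>
> **Return** the discretization with the largest bound.

The problems in step 1 have $kd_y$ variables and one constraint for each past iterate.

### 2.2 Convergence guarantees

Both analyses use the following lemma, which is proved in Appendix A.

**Lemma 1.** Let $p$ be a perturbation of size $R$, let $U\subset[0,1]^d$ be nonempty and compact, and let $F:U\to\mathbb R$ be continuous. Then $F+p$ almost surely has a unique maximizer on $U$. Denote its law by $\pi_{U,F}$, or by $\pi_U$ if $F=0$.

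(a) Let $U_1\supseteq\dots\supseteq U_s$ be nonempty and compact. Let $C_i\subseteq U_i$ be closed, with $\operatorname{dist}(C_i,U_{i+1})\ge r$ for $i<s$. Then
$$\sum_{i=1}^s\pi_{U_i}(C_i)\le \frac{eR}{2}+1 .$$

(b) Let $F_1=0,F_2,\dots,F_{s+1}$ be continuous on $U$, with $0\le F_{i+1}-F_i\le\mathbf 1_{C_i}$ for closed sets $C_i\subseteq U$. Then
$$\max_UF_{s+1}\le R+e\sum_{i=1}^s\pi_{U,F_i}(C_i^r).$$

Our first theorem compares `R-ADD` with all discretizations at once. Let $R_x$ and $R_y$ be the sizes of its two perturbations.

**Theorem 2.** Let $\beta\in(0,1)$ and
$$\Lambda:=R_y+7\big(R_x+1+\ln(1/\beta)\big).$$
With probability at least $1-\beta$, no point of $Y$ excludes more than $\Lambda$ of the iterates of `R-ADD`. On this event, for every $k$ with $v_k(\eta)>t$, the algorithm terminates with $|Y_d|\le k\Lambda$ and $LB_0(Y_d)>t$.

With the perturbations of Proposition 5(b), $\Lambda=O(d\log(dL/\eta)+\log(1/\beta))$, where $d=d_x+d_y$.

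*Proof.* Put $F_i(y):=\sum_{j<i}\phi(g(x^j,y))$. Given the earlier iterations, $x^i$ and $y^i$ are independent, with laws $\mu_i:=\pi_{S_i}$ and $\nu_i:=\pi_{Y,F_i}$. Define
$$
a_i:=\mu_i\{x:g(x,y^i)\ge\eta/3\},\qquad b_i:=\nu_i\{y:g(x^i,y)\ge\eta/3\},
$$
and set both to zero after termination.

By (1), a point $x$ with $g(x,y^i)\ge\eta/3$ is at distance at least $r$ from $S_{i+1}$. Lemma 1(a) therefore gives, on every sample path,
$$\sum_ia_i\le eR_x/2+1. \tag{3}$$

The increment $F_{i+1}-F_i$ lies in $[0,1]$ and vanishes outside $C_i:=\{y\in Y:g(x^i,y)\ge2\eta/3\}$. By (1), $g(x^i,\cdot)\ge\eta/3$ on $C_i^r\cap Y$. Lemma 1(b) gives, after any number $s$ of completed iterations,
$$\max_YF_{s+1}\le R_y+e\sum_{i\le s}b_i. \tag{4}$$

Given the past, $a_i$ is a function of $y^i$ and $b_i$ is a function of $x^i$. They are thus conditionally independent, and both have conditional mean $q_i:=(\mu_i\times\nu_i)\{g\ge\eta/3\}$. Hence $(1+b_i/2)(1-a_i/2)$ has conditional mean $1-q_i^2/4\le1$, and the product of these factors is a nonnegative supermartingale.

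By Ville's maximal inequality, with probability at least $1-\beta$ the product never exceeds $1/\beta$. On $[0,1]$ we have $1+b/2\ge(3/2)^b$ and $1-a/2\ge2^{-a}$. So on this event
$$\ln(3/2)\sum_ib_i\le\ln 2\sum_ia_i+\ln(1/\beta).$$
Together with (3) and (4), this yields
$$\max_YF_{s+1}\le R_y+6.32R_x+4.65+6.71\ln(1/\beta)\le\Lambda .$$
Each iterate excluded by $y$ contributes $1$ to $F_{s+1}(y)$, which proves the first claim.

If $v_k(\eta)>t$, choose $\bar Y$ with $|\bar Y|\le k$ and $LB_\eta(\bar Y)>t$. Every iterate has $f(x^i)\le t$, and so is excluded by a point of $\bar Y$. There are therefore at most $k\Lambda$ iterates. ∎

Bisection removes the need for a target.

**Corollary 3.** Let $0<\varepsilon<\Delta:=\max_Xf-\min_Xf$ and $J:=\lceil\log_2(\Delta/\varepsilon)\rceil$. Given $k$, at most $J(k\Lambda+1)$ iterations of `R-ADD` produce, with probability at least $1-J\beta$, a discretization with
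$$|Y_d|\le k\Lambda\quad\text{and}\quad LB_0(Y_d)\ge v_k(\eta)-\varepsilon .$$

*Proof.* Start from $[l,u]=[\min_X f,\max_X f]$ and $Y_d=\emptyset$. Run `R-ADD` with $t=(l+u)/2$, allowing it $\lfloor k\Lambda\rfloor$ points. If it terminates, store its discretization and set $l=t$. Otherwise set $u=t$. Repeat $J$ times. The stored discretization always has bound at least $l$. By Theorem 2, $u\ge v_k(\eta)$ holds throughout with probability at least $1-J\beta$. ∎

Repeating this for $k=1,2,4,\dots$ removes the need to know $k$, at a constant-factor cost. For example, consider a min-max problem in fixed dimension, and let $N(\varepsilon)$ be the fewest points with which any discretization has gap at most $\varepsilon$. Taking $\eta=\varepsilon$, we reach gap $3\varepsilon$ with $O(N(\varepsilon)\log(1/\varepsilon))$ points and $O(N(\varepsilon)\log^2(1/\varepsilon))$ iterations. The method thus attains the best possible polynomial rate on each instance.

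Our next result controls the size of the discretization.

**Theorem 4.** Let $R$ be the size of the perturbation on $[0,1]^{kd_y}$ used by `R-OPT`.

(a) The algorithm always returns a discretization with $|Y_d|\le ck$ and $LB_0(Y_d)\ge v_k(\eta)$.

(b) It takes at most $M^{\min\{d_x,kd_y\}}$ iterations. Parts (a) and (b) hold for any rule that picks tuples from $V_i$ in step 1.

(c) Its expected number of iterations is at most $(eR+2)\,(2M^{d_x})^{1/c}$.

*Proof.* Partition each unit cube into cubes of side $1/M\le r$.

(b) Let $\mathbf y^i$ be the first tuple chosen in iteration $i$. For $l<i$ we have $\bar g(x^l,\mathbf y^i)\ge\eta$, while $\bar g(x^i,\mathbf y^i)\le0$ and $\bar g(x^l,\mathbf y^l)\le0$. By (1), $\|x^i-x^l\|_\infty\ge3r$ and $\|\mathbf y^i-\mathbf y^l\|_\infty\ge3r$. So each small cube contains at most one $x^i$, and likewise at most one $\mathbf y^i$.

(a) At termination, every $\mathbf y\in Y^k$ has $\bar g(x^i,\mathbf y)<\eta$ for some $i$. Hence $LB_\eta(\{y_1,\dots,y_k\})\le f(x^i)=LBD^i$.

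(c) Let $X_0\subseteq X$ contain one point from each small cube that meets $X$. Put $\sigma:=(2M^{d_x})^{-1/c}$ and
$$C_i(x):=\{\mathbf y\in V_i:\bar g(x,\mathbf y)\le\eta/3\}.$$
Call iteration $i$ *good* if every $x\in X_0$ for which $C_i(x)$ contains all $c$ sampled tuples has $\pi_{V_i}(C_i(x))\ge\sigma$. Given the past, an iteration fails to be good with probability at most $|X_0|\sigma^c\le1/2$.

Choose $\tilde x\in X_0$ within distance $r$ of $x^i$. By (1), all sampled tuples lie in $C_i(\tilde x)$. In a good iteration this set therefore has mass at least $\sigma$. Moreover, $\bar g(x^i,\cdot)\le2\eta/3$ on $C_i(\tilde x)$ and $\bar g(x^i,\cdot)\ge\eta$ on $V_{i+1}$, so these sets are at distance at least $r$. By Lemma 1(a), there are at most $(eR/2+1)/\sigma$ good iterations. The expected total is at most twice this number. ∎

With $c=\lceil\log_2(2M^{d_x})\rceil$, `R-OPT` solves (LBP) only $O(kd_y\log(kd_yL/\eta))$ times in expectation.

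**Remark 1.** The proof of (a) also covers the stopping test of BF. Suppose there are $k$ points such that every $x\in X$ with $f(x)\le v^*$ that satisfies their constraints to tolerance $\eta$ has $G(x)\le\varepsilon_f$. Then some iterate of `R-OPT` has $G(x^i)\le\varepsilon_f$ and $f(x^i)\le v^*$.

### 2.3 Constructing the perturbations

For a list $\Omega$ of $m$ frequencies in $\mathbb R^d$ that includes $e_1,\dots,e_d$, define
$$\Phi(u):=m^{-1/2}\big(\cos\omega^Tu,\ \sin\omega^Tu\big)_{\omega\in\Omega}.$$
This map is injective on $[0,1]^d$, and $\Phi(u)^T\Phi(u')$ is the average of $\cos\omega^T(u-u')$ over $\Omega$. Part (b) below uses the random features of Rahimi and Recht [18].

**Proposition 5.**

(a) The frequencies $2^je_i$, for $i\in[d]$ and $0\le j\le\lceil\log_2(1/r)\rceil$, give a separable perturbation of size $O(d^2\log^2(1/r))$.

(b) Let $H:=\lceil128d/r\rceil$. Take $e_1,\dots,e_d$ and $\lceil256\,d\ln H\rceil$ independent uniform points of $[-8/r,8/r]^d$. With probability at least $1-H^{-d}$, these frequencies satisfy Definition 1 with $\rho=1/2$, and so give a perturbation of size $O(d\log(d/r))$.

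The frequencies depend only on $d$ and $r$. We regard a valid list as fixed once and for all.

## 3 Lower bounds on the number of iterations

### 3.1 Model of computation

Let $X=[0,1]^{d_x}$ and $Y=[0,1]^{d_y}$. A method knows $f,L,\eta,k$ and a target $t$, and it learns about $g$ through the following operation.

**Definition 2.** In an *upper-level solve*, the method chooses a lower semicontinuous functional $\Psi:X\times C(Y)\to\mathbb R\cup\{+\infty\}$. It receives the lexicographically smallest minimizer $\hat x$ of $x\mapsto\Psi(x,g(x,\cdot))$, together with the entire function $g(\hat x,\cdot)$.

One upper-level solve can carry out (LBP) with any discretization, step 2 of `R-ADD`, or an evaluation of $g$. It can even solve (SIP) itself. All computations with the functions $g(\hat x,\cdot)$ already received are free, including lower-level problems. Each iteration of BF, `R-ADD`, or `R-OPT` thus costs one solve.

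A *$(Q,K)$-method* makes at most $Q$ solves and outputs at most $K$ points $Y_d$. It *succeeds* if $LB_0(Y_d)>t$. An instance of (SIP) is *$k$-admissible* if $v_k(\eta)>t$. Throughout this section, $n:=\lfloor L/(8\eta)\rfloor\ge1$.

### 3.2 Complexity bounds

Extra points do not change the exponent for deterministic methods.

**Theorem 6.** Let $K\ge k$. If a deterministic $(Q,K)$-method succeeds on every $k$-admissible instance, then
$$Q\ge\min\big\{n^{d_x},\ (n^{d_y}/K)^k-1\big\}.$$

In particular, taking $K=Q$ shows that a deterministic method adding one point per iteration needs at least $n^{\min\{d_x,d_y/2\}}-1$ iterations, already for $k=1$.

The next two theorems apply to randomized methods.

**Theorem 7.** Let $b,j,c\ge1$ and $m\ge2$ be integers, and let $k=bj$. Suppose that $n^{d_x}\ge2b(em)^{cj}$ and $n^{d_y}\ge ckm$. Then every $(Q,ck)$-method succeeds with probability at most $(2Q+b)m^{-j}$ on some $k$-admissible instance.

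**Theorem 8.** Let $h\ge1$ be an integer with $k2^h\le n^{\min\{d_x,d_y\}}$. If a $(Q,K)$-method succeeds with probability at least $1/2$ on every $k$-admissible instance, then $K+8Q\ge kh-2$.

These bounds match those of Section 2.

**Corollary 9.** Require success with probability at least $1/2$ on every $k$-admissible instance.

(a) Let $d_x=d_y=d$, $n\ge\max\{d,256\}$, and $k\le n^{d/2}$. The least $Q$ for which a randomized $(Q,Q)$-method exists is $\Theta(kd\log(L/\eta))$, with absolute constants.

(b) Fix $k,c,d_x,d_y$ and let $L/\eta\to\infty$. The least $Q$ for which a $(Q,ck)$-method exists is $\tilde\Theta\big((L/\eta)^{\min\{d_x/c,\,kd_y\}}\big)$ for randomized methods, and $\Theta\big((L/\eta)^{\min\{d_x,\,kd_y\}}\big)$ for deterministic methods.

(c) For any dimensions, a randomized $(Q,Q)$-method with $k\le Q\le(n^{d_y}/14)^{1/2}$ satisfies
$$Q\ln(20Q)\ge\frac k2\ln\frac{n^{d_x}}{2k}.$$

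*Proof.* (a) Use Theorem 2 with $\beta=1/2$, and Theorem 8 with $h=\lfloor\log_2(n^d/k)\rfloor\ge\frac d2\log_2n-1$.

(b) The upper bounds follow from Theorem 4, Proposition 5(b), and Markov's inequality. The deterministic lower bound is Theorem 6. For the randomized one, use Theorem 7 with $b=1$, $j=k$, and
$$m=\Big\lfloor\min\big\{e^{-1}(n^{d_x}/2)^{1/(ck)},\ n^{d_y}/(ck)\big\}\Big\rfloor .$$
This gives $2Q+1\ge m^k/2$.

(c) Take $b=k$, $j=1$, $c=\lceil Q/k\rceil\le2Q/k$, and $m=7Q$. Then $ckm\le n^{d_y}$ and $(2Q+k)/m<1/2$. The remaining hypothesis of Theorem 7 must therefore fail, so $n^{d_x}<2k(20Q)^c$. ∎

Part (c) shows that `R-ADD` is optimal up to a logarithmic factor in this range when $d_y\le d_x$.

The case $c=1$ of part (b) gives the cost of solving the max-min problem (2) to tolerance $\eta$. BF finds an $\eta$-feasible point of (SIP) with objective at most $v^*$ in $O((L/\eta)^{\min\{d_x,d_y\}})$ iterations [20, Proposition 3]. So for $k\ge2$ and $d_y<d_x$, the max-min problem is strictly more expensive in the worst case than a complete run of BF.

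### 3.3 Constructing the hard instances

Divide $X$ and $Y$ into cubes of side $1/n$. Call the $n^{d_x}$ cubes of $X$ *rows* and the $n^{d_y}$ cubes of $Y$ *columns*. A *table* $E$ assigns to each row $a$ a set $E(a)$ of columns, which are said to *miss* $a$. A set $T$ of columns is a *cover* if $T\not\subseteq E(a)$ for every row $a$.

Let $\tau(u):=\min_i\operatorname{dist}(u_i,\mathbb Z/n)$. Set $f(x):=-L\tau(x)$, $t:=-3\eta$, and
$$
g_E(x,y):=\begin{cases}-\eta,&\text{if the column of $y$ misses the row of $x$},\\ L\min\{\tau(x),\tau(y)\}-\eta,&\text{otherwise.}\end{cases}
$$
The two cases agree on the boundaries of the cubes, and each boundary point of $X$'s cubes is feasible. The function $\tau$ is $1$-Lipschitz, and $\tau(u)\le\|u-u'\|_\infty$ when $u$ and $u'$ lie in different cubes. Hence $g_E$ satisfies (1).

A *list query* specifies a linear order on the pairs (row, set of columns). Its answer is the first pair of the form $(a,E(a))$.

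**Lemma 10.**

(a) If $E$ has a cover of size at most $k$, then the instance is $k$-admissible.

(b) If $LB_0(Y_d)>t$, then the columns of the points of $Y_d$ form a cover.

(c) Each upper-level solve can be simulated by one list query.

*Proof.* (a) Let $\bar Y$ consist of the centers of the covering columns. Then $\max_{y\in\bar Y}g_E(x,y)=L\tau(x)-\eta$, so $LB_\eta(\bar Y)\ge-2\eta>t$.

(b) If all these columns miss some row, the center of that row is feasible in (LBP). Its objective value is $-L/(2n)\le-4\eta<t$.

(c) For $x$ in the closed cube $a$, the function $g_E(x,\cdot)$ is determined by $E(a)$. For each pair $(a,W)$, compute the minimum of $\Psi$ over this cube and its lexicographically smallest minimizer, on the assumption that $E(a)=W$. Order the pairs by this value, then by this minimizer, and then arbitrarily. The first pair present in $E$ determines $\hat x$ and $g_E(\hat x,\cdot)$. ∎

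Theorems 6–8 are thereby reduced to statements about finding covers with list queries. These are proved in Appendix B.

## 4 Generalizations

**Polynomial constraints.** For polynomial $g$, the size of the discretization can be made independent of the tolerance.

**Proposition 11.** Let $g$ be a polynomial of degree at most $D\ge1$. There is a choice $c=O(d_x\log(2kD))$ for which `R-OPT` takes $O(kd_y\log(kd_yL/\eta))$ iterations in expectation. It then attains $v_k(\eta)$ with $O(kd_x\log(2kD))$ points.

**Generalized discretizations.** Let $Y$ be convex. Following [10, 20], one may impose $g(x,\operatorname{proj}_Y(Ax+b))\le0$ for finitely many pairs $(A,b)$. Restrict the entries of $(A,b)$ to $[-B,B]$, where $B\ge1$.

These pairs are the index variables of an equivalent SIP. After rescaling, it has index dimension $d_y(d_x+1)$ and Lipschitz constant $O(BLd_x\sqrt{d_y})$, because the projection is nonexpansive. Theorem 2 applies to this SIP. With probability at least $1/2$, `R-ADD` passes any target that $k$ such pairs pass with tolerance $\eta$, in
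$$O\big(kd_xd_y\log(d_xd_yBL/\eta)\big)$$
iterations. No continuity of the lower-level solution mapping is needed.

**Mixed-integer SIPs.** Section 2 uses only the compactness of $X$ and $Y$. Bounded integer variables are therefore allowed at both levels.

## 5 Future work

We have not tested these methods numerically. Oscillatory perturbations may make individual subproblems harder, and our constants are conservative. Experiments are needed to learn when the saving in iterations outweighs this cost.

Three theoretical questions remain. First, is the linear dependence of Theorem 2 on $d_y$ optimal when $d_y\gg d_x$? Second, our hard instances are only Lipschitz, so can the factor $d_x\log(2kD)$ in Proposition 11 be reduced for low-degree polynomials? Third, can convex regularization replace the trigonometric perturbations and retain the logarithmic dependence on $1/\eta$?

## Appendix A. Stability of perturbed problems

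This appendix proves Lemma 1.

**Uniqueness.** The function $\xi\mapsto\max_U(F+p_\xi)$ is finite and convex, so it is differentiable on a Borel set $\mathcal D$ of full measure. Every maximizer $u$ gives a subgradient $(2/\rho)\Phi(u)$. Since $\Phi$ is injective, the maximizer $u(\xi)$ is unique for $\xi\in\mathcal D$. By compactness, it is continuous on $\mathcal D$.

**Shifting the noise.** Define $\mathcal T\xi:=\xi+\Phi(u(\xi))$ on $\mathcal D$. By Definition 1, every $u'\in U$ with $\|u'-u(\xi)\|_\infty\ge r$ satisfies
$$
(F+p_{\mathcal T\xi})(u(\xi))-(F+p_{\mathcal T\xi})(u')\ \ge\ \frac2\rho\big(1-\Phi(u(\xi))^T\Phi(u')\big)\ \ge\ 2. \tag{5}
$$

Gradients of convex functions are monotone, so $\|\mathcal T\xi-\mathcal T\xi'\|\ge\|\xi-\xi'\|$. Thus $\mathcal T$ has a $1$-Lipschitz inverse on its image. It follows that the preimage of a Borel set under $\mathcal T$ has no larger Lebesgue measure than the set itself. Hence $\int_{\mathcal D}w(\mathcal T\xi)\,d\xi\le\int w(\xi)\,d\xi$ for every Borel function $w\ge0$.

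The density $q$ of $\xi$ satisfies $q(\xi)\le e\,q(\mathcal T\xi)$, since $\|\mathcal T\xi-\xi\|=1$. Taking $w=q\mathbf 1_B$ gives
$$
\mathbb P(\mathcal T\xi\in B)\le e\,\mathbb P(\xi\in B)\quad\text{for every Borel set }B. \tag{6}
$$

Put $\mathcal V(U,F):=\mathbb E\max_U(F+p_\xi)$. Since $\mathbb E\xi=0$ and $\mathbb E\|\xi\|=N$,
$$
\max_UF\le\mathcal V(U,F)\le\max_UF+R. \tag{7}
$$

**Part (a).** Fix $i<s$, and use the shift for $(U_i,0)$. Let
$$B:=\Big\{\xi:\max_{U_i}p_\xi-\max_{U_{i+1}}p_\xi\ge2\Big\}.$$
If $u(\xi)\in C_i$, then $\mathcal T\xi\in B$ by (5). So (6) gives
$$\mathcal V(U_i,0)-\mathcal V(U_{i+1},0)\ge2\,\mathbb P(\xi\in B)\ge(2/e)\,\pi_{U_i}(C_i).$$
Sum over $i<s$ and apply (7). The remaining term $\pi_{U_s}(C_s)$ is at most $1$.

**Part (b).** Evaluating both objectives at the maximizer of $F_{i+1}+p_\xi$ gives
$$\mathcal V(U,F_{i+1})-\mathcal V(U,F_i)\le\pi_{U,F_{i+1}}(C_i).$$
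Use the shift for $(U,F_{i+1})$, and suppose that $u(\xi)\in C_i$. By (5) and $0\le F_{i+1}-F_i\le1$, every $u'\in U\setminus C_i^r$ satisfies
$$(F_i+p_{\mathcal T\xi})(u(\xi))\ge(F_i+p_{\mathcal T\xi})(u')+1 .$$
So $\mathcal T\xi$ belongs to the open set $B$ of noise vectors for which all maximizers of the perturbed $F_i$ lie in $C_i^r$. By (6), $\pi_{U,F_{i+1}}(C_i)\le e\,\pi_{U,F_i}(C_i^r)$. Sum over $i$ and apply (7). ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 5

Let $w=u-u'\in[-1,1]^d$, with $|w_i|\ge r$ for some $i$.

(a) Some $j$ in the stated range has $2^j|w_i|\in[1,2)$. The corresponding cosine is at most $\cos1<2/3$. So $\rho=1/(3m)$ is valid, and $R=12m^2$.

(b) Let $m'$ be the number of random frequencies. For each of them,
$$\mathbb E\cos\omega^Tw=\prod_{l}\frac{\sin(8w_l/r)}{8w_l/r}\le\frac18 .$$
By Hoeffding's inequality, their average cosine at $w$ exceeds $1/4$ with probability at most $e^{-m'/128}\le H^{-2d}$.

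Divide $[-1,1]^d$ into $H^d$ cubes of side at most $r/(64d)$. In each cube that has one, choose a point with $\|w\|_\infty\ge r$. With probability at least $1-H^{-d}$, the average is at most $1/4$ at all chosen points. Within a cube, each cosine varies by at most $(8d/r)\cdot r/(64d)=1/8$. So the average is at most $3/8$ whenever $\|w\|_\infty\ge r$.

Including the $d$ unit frequencies, the average is at most $(3m'/8+d)/(m'+d)\le1/2$, because $m'\ge4d$. Thus $\rho=1/2$ is valid, and $R=8(m'+d)$. ∎

### B.2 Proof of Theorem 6

Suppose that $Q<n^{d_x}$ and $Q+1<(n^{d_y}/K)^k$. In particular, $K<n^{d_y}$. We build a table while the method runs.

Call $(a,W)$ *eligible* if $|W|=K$ and either $E(a)$ is still undefined or $E(a)=W$. Answer each query with its first eligible pair $(a,W)$, and set $E(a)=W$. At the end, enlarge the set of output columns to a set $T$ of size $K$. Put $E(a)=T$ on all undefined rows, of which there is at least one.

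Each pair in the final table was eligible at every query, so all answers were correct. The output is not a cover.

The table uses at most $Q+1$ distinct sets of size $K$. Since
$$(Q+1)\binom Kk\Big/\binom{n^{d_y}}k\le(Q+1)(K/n^{d_y})^k<1,$$
some set of $k$ columns is contained in none of them, and this set is a cover. By Lemma 10, the method fails on a $k$-admissible instance. ∎

### B.3 Proof of Theorem 7

In this proof and the next, we use only some of the rows and columns. Unused rows are missed by no column, and unused columns miss every used row. We draw the instance at random. By averaging, it suffices to bound the success probability with the method's random choices fixed.

Form $b$ disjoint blocks. Each has $cjm$ columns and $2H$ rows, where $H:=\binom{cjm}{cj}\le(em)^{cj}$. A column misses all rows of the other blocks. A *label* of a block is a set of $cj$ of its columns.

**Two tables.** To form $E_0$, place the $H$ labels of each block on its rows by a uniformly random injection. Within a block, a labeled row is missed by exactly the columns of its label. An unlabeled row is missed by none of the block's columns.

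Independently, choose a uniformly random set $P_s$ of $j$ columns in each block $s$. Form $E_1$ by erasing every label that contains $P_s$, and let $\mathcal E$ be the set of rows whose labels were erased. The union of the $P_s$ is a cover of $E_1$ of size $k$.

A fixed label of block $s$ contains $P_s$ with probability
$$q:=\binom{cj}{j}\Big/\binom{cjm}{j}\le m^{-j}.$$
By symmetry, $q$ is also the fraction of labels erased in each block.

**The two runs usually agree.** Given $E_0$, a fixed row belongs to $\mathcal E$ with probability at most $q$. Given $E_1$ and the sets $P_s$, the $qH$ erased labels of a block are placed uniformly among its $H+qH$ unlabeled rows. So again a fixed row belongs to $\mathcal E$ with probability at most $q$.

Run the method on both tables. The rows returned in each run depend only on that run's table. Hence, with probability at least $1-2Qq$, neither run returns a row of $\mathcal E$.

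On this event the runs coincide, by induction on the queries. Indeed, the two answers to a common query are pairs present in both tables. Each is the first such pair, so they are equal.

**A small cover must contain some $P_s$.** Let $T$ be a cover of $E_1$ with $|T|\le ck$, and let $T_s$ be its part in block $s$. Some block has $|T_s|\le cj$. If a column of $P_s$ were absent from $T_s$, we could enlarge $T_s$ to a label that omits this column, because $m\ge2$. That label is not erased, and all of $T$ misses its row. Hence $P_s\subseteq T_s$.

The output of the run on $E_0$ is independent of the sets $P_s$. It has a block with $|T_s|\le cj$ and $P_s\subseteq T_s$ with probability at most $bq$. The method therefore finds a cover of $E_1$ with probability at most $(2Q+b)q$, and Lemma 10 completes the proof. ∎

### B.4 Proof of Theorem 8

Index the used rows and the used columns by $[k]\times\mathbb F_2^h$. Draw $z=(z_1,\dots,z_k)$ uniformly from $(\mathbb F_2^h)^k$. Column $(s',w)$ misses row $(s,a)$ unless $s'=s$ and $a^Tw=a^Tz_s$. The $k$ columns $(s,z_s)$ form a cover.

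The entry of row $(s,a)$ is determined by the bit $a^Tz_s$. Answer a list query by scanning its pairs in order. If the bits revealed so far do not decide whether the current pair is present, reveal the bit of its row. This bit is linearly independent of those already known, so it is uniform, and it ends the scan with probability $1/2$.

Each query thus reveals at most two bits in expectation. By Markov's inequality, the total number $B$ of revealed bits satisfies $\mathbb P(B>8Q)\le1/4$. Given these bits, the output $T$ is fixed and $z$ is uniform on an affine space with $2^{kh-B}$ elements.

Let $T_s:=\{w:(s,w)\in T\}$. If $z_s\notin\operatorname{span}T_s$, there is an $a$ orthogonal to $T_s$ with $a^Tz_s=1$. Then all of $T$ misses row $(s,a)$. So $T$ is a cover for at most $\prod_s2^{|T_s|}\le2^K$ values of $z$.

By Lemma 10, the success probability is at most $1/4+2^{K+8Q-kh}$. This is at least $1/2$ only if $K+8Q\ge kh-2$. ∎

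### B.5 Proof of Proposition 11

We use two published results.

- Consider a family of sets with $d$ real parameters, in which membership is a Boolean combination of $s$ polynomial inequalities of degree at most $D$. Its VC dimension is at most $2d\log_2(8eDs)$ [13].
- For such a family with VC dimension at most $V\ge1$, and any probability measure, $O(V)$ independent samples meet every member of measure at least $1/2$, with probability at least $1/2$ [5].

Apply these to the sets $\{\mathbf y:\bar g(x,\mathbf y)>0\}$, $x\in X$, with $s=k$ and the measure $\pi_{V_i}$. For a suitable $c=O(d_x\log(2kD))$, the sampled tuples meet all such sets of measure at least $1/2$, with conditional probability at least $1/2$. Call the iteration good if they do.

No sampled tuple has $\bar g(x^i,\mathbf y)>0$. So in a good iteration, the closed set $\{\mathbf y\in V_i:\bar g(x^i,\mathbf y)\le0\}$ has measure greater than $1/2$. Its distance from $V_{i+1}$ is at least $3r$. By Lemma 1(a), there are at most $eR+2$ good iterations, and the expected total is at most $2(eR+2)$. Proposition 5(b) and Theorem 4(a) complete the proof. ∎
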